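\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Multiplexing pre-stored VBR video streams at nearly their mean rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how smooth the combined traffic of $m$ pre-stored Variable Bit-Rate (VBR) streams can be made when only their starting times may be chosen. Suppose that each stream lasts at most $L$ and that the sizes of its rate changes add up to at most $V$. The streams are otherwise arbitrary. We prove that for every period $T\ge cL\log^{12}m$ they can be displaced so that the peak of the combined traffic exceeds its mean by at most $cV$, where $c$ is an absolute constant. This excess is optimal up to the constant, and it grows neither with the number of streams nor with the load. The proof is existential. An excess of $O(V\log\log m)$ is reached in expected polynomial time with real arithmetic. As a consequence, {\sc Multiple Stream Scheduling} on a channel enlarged by $cV$ has a solution whose delay is at most the larger of $cL\log^{12}m$ and the original optimum plus $L$. We also show that the condition on the period cannot be dropped: for $T=L$ the excess can be $\Omega(V\log^*m)$.
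\end{abstract}

\section{Introduction}

A channel that carries video without loss must be dimensioned for the peak of its traffic, while the useful work it does is measured by the mean. Compressed video has a variable rate, so the two can be far apart. The purpose of multiplexing is to let the peaks of some streams fall into the valleys of others.

Statistical admission control leaves this to chance and accepts a small probability of loss \cite{GAN}. The spare bandwidth it needs grows like the square root of the load. For stored video, work-ahead smoothing uses the client buffer to lower the variability of one stream \cite{SZKT} or of several streams together \cite{AVVY}. Once a smoothed schedule has been computed and stored, the only freedom left to the server is the time at which it starts.

Tryfonas, Papamichail, Mehler and Skiena \cite{TPMS} studied call admission with this freedom. In their {\sc Multiple Stream Scheduling} problem ({\em m-SS}), $m$ rigid streams must be fitted into a given bandwidth with the least possible largest displacement. They showed that it is NP-complete and hard to approximate within any constant. They closed by asking for the displacements that make the combined schedule smoothest. That question is the subject of this paper.

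Good displacements are known for special streams. If all streams are equal, Koksma's inequality \cite{KN} shows that even spacing keeps the total within the variation of one stream of its mean; see also \cite{GWY}. Krunz and Tripathi \cite{KT} treat periodic MPEG envelopes, with an optimal schedule for equal envelopes and an asymptotically optimal one for unequal envelopes. Constant-rate streams lead to demand strip packing \cite{GGJK}. For arbitrary streams, standard discrepancy methods \cite{Bohus,LSV} leave an excess of $V$ times a power of $\log m$, where $V$ bounds the variation of one stream. We know of no better earlier bound. These methods make an error at every time scale, and the errors add up. For the underlying problem of signing functions of bounded variation this is unavoidable, by the counterexample to the three permutations conjecture \cite{NNN}.

We show that displacements can avoid this accumulation. For $m$ streams of length at most $L$ and any period $T\ge cL\log^{12}m$, there is a schedule whose peak is at most its mean plus $cV$ (Theorem~\ref{thm:main}). So for such periods, and up to the constant, arbitrary streams obey the peak bound that Koksma's inequality gives for equal ones. With $cV\log\log m$ in place of $cV$, the schedule can be computed in expected polynomial time. We derive bounds for {\em m-SS} and for online call admission with the same extra bandwidth. We also prove that no bound of the form $O(V)$ holds when $T=L$ (Theorem~\ref{thm:lower}).

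The displacements are fixed from coarse scales to fine ones by two groups of streams that take turns. Each group leans slightly to the left or right so as to cancel the error that the other has just made. This works once we set aside the streams whose small motions the others cannot imitate. Correction by small motions is familiar from spherical designs \cite{BRV}, and the streams set aside are those of high leverage, a notion from matrix sampling \cite{CLMMPS}. The individual rounding steps use a recent theorem of Akbas and Sra \cite{AS}, which builds on the solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL1}. A second ingredient, based on the commutativity of convolution, joins batches of different shapes without wasting bandwidth between them.

Section~\ref{sec:half} defines the problem and flattens half of any set of streams. Section~\ref{sec:all} schedules all the streams, applies the result to call admission, and proves the lower bound. Section~\ref{sec:concl} concludes. The rounding lemmas are proved in the Appendix.

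\section{Flattening half of the streams}
\label{sec:half}

\subsection{Formal definition}

A {\em stream} of length at most $L$ is a right-continuous step function $f\ge0$ on $\mathbb R$ that vanishes outside $[0,L)$. Its {\em variation} is the sum of the absolute values of its jumps, including the first and the last. Its {\em volume} is $\int f$, and $\vol(S)$ is the total volume of a set $S$ of streams. Given streams $f_j$ and displacements $s_j$, the {\em load} and the {\em $T$-periodic load} are
\[
\sum_j f_j(t-s_j)\qquad\mbox{and}\qquad \sum_j\sum_{k\in\mathbb Z}f_j(t-s_j-kT).
\]
The first is at most the second. The mean of the second is $\mu=\vol(S)/T$, whatever the displacements. We seek $s_j\in[0,T)$ that keep the peak of the periodic load close to $\mu$.

Throughout, $m\ge4$ bounds the number of streams, logarithms are binary, and $\ell=\log m$. The symbols $O$ and $\lesssim$ hide absolute constants. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. Running times count operations on real numbers, including square roots, as a function of $m$ and the number of jumps. Until Theorem~\ref{thm:main}, all streams have length and variation at most $1$.

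We use three rounding lemmas. In them, all numbers of items and all dimensions are $m^{O(1)}$.

\begin{lemma}\label{lem:select}
Let each item $j$ have at most four options $o$ and a probability distribution on them. Let each option carry a vector $a_{jo}$ and a symmetric matrix $M_{jo}$, with means $\bar a_j$ and $\bar M_j$. Suppose that
\[
\|a_{jo}\|_2\le1,\qquad \tr M_{jo}^2\le1,\qquad \Big\|\sum_{j,o}M_{jo}^2\Big\|\le1 .
\]
Then there are options $o(j)$ of positive probability such that
\[
\Big\|\sum_j(a_{j,o(j)}-\bar a_j)\Big\|_\infty\lesssim\kappa,\qquad
\Big\|\sum_j(M_{j,o(j)}-\bar M_j)\Big\|\lesssim\kappa
\]
with $\kappa=1$. With $\kappa=\sqrt\ell$, they can be found in expected polynomial time. If there are no matrices, they can be found in polynomial time with $\kappa=1$.
\end{lemma}

We carry the parameter $\kappa\in\{1,\sqrt\ell\}$ through the argument, so that one proof gives both the existence result and the algorithm.

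\begin{lemma}\label{lem:embed}
Let $g_i$ be right-continuous functions on $\mathbb R$ of bounded support and variation at most $1$. There are vectors $a_i$ with $\|a_i\|_2\le1$ such that
$\|\sum c_ig_i\|_\infty\lesssim \ell^{3/2}\|\sum c_ia_i\|_\infty+1$ whenever all $|c_i|\le1$.
\end{lemma}

Thus each option in Lemma~\ref{lem:select} may also carry a function of variation at most $1$. The sum of the chosen functions is then uniformly within $O(\ell^2)$ of its mean.

\begin{lemma}\label{lem:rough}
Give each stream a probability density for its displacement. There are displacements in the supports of these densities whose load is uniformly within $O(\ell^2)$ of the expected load.
\end{lemma}

\subsection{Streams that can imitate each other}

Fix a set $S$ of $n\le m$ streams and a period $P\ge\ell$. We rescale time so that the period is $1$, and view periodic functions on the circle $\mathbb R/\mathbb Z$. Volumes keep their original values, which are at most $1$.

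Let $\delta_r=2^{-r}$, and let $Z_r$ be the set of the $2^r$ multiples of $\delta_r$ on the circle. Let $\varphi_r$ be the periodization of the density $\delta_r^{-1}(1-|t|/\delta_r)_+$. Then $\varphi_0=1$ and
\begin{equation}\label{eq:refine}
\varphi_{r-1}(t)=\tfrac14\varphi_r(t+\delta_r)+\tfrac12\varphi_r(t)+\tfrac14\varphi_r(t-\delta_r).
\end{equation}
A stream at {\em position} $s\in Z_r$ of {\em level} $r$ has its displacement spread with density $\varphi_r(\cdot-s)$. Its periodic load, and the effect of moving it by one position, are
\[
u_{j,r}(s)=(f_j*\varphi_r)(\cdot-s),\qquad v_{j,r}(s)=u_{j,r}(s)-u_{j,r}(s+\delta_r).
\]
With $\beta_r(t)=\int_{t-\delta_r}^t\varphi_r$ we have
\begin{equation}\label{eq:beta}
v_{j,r}(s)=\int\beta_r(\cdot-s-y)\,df_j(y),\qquad \int|df_j|\le1 .
\end{equation}
The function $\beta_r$ vanishes outside the arc $[-\delta_r,2\delta_r]$. Its $i$th derivative is $O(\delta_r^{-i})$ for $i=0,1,2$, and $|\hat\beta_r(k)|\lesssim\delta_r(1+|k|\delta_r)^{-3}$.

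Let $\cH_r$ be the Sobolev space on the circle with inner product
\[
\langle g,h\rangle_r=\delta_r^{-1}\int gh+\delta_r\int g'h' .
\]
We write $v^{\otimes2}$ for the operator $g\mapsto\langle v,g\rangle_r\,v$. Operators built from the $v_{j,r}(s)$ are regarded as matrices on the span of these vectors.

\begin{lemma}\label{lem:norms}
For $1\le r\le\ell$ the following hold.
\begin{enumerate}
\item[(i)] $\|\sum_{s\in Z_r}v_{j,r}(s)^{\otimes2}\|\lesssim1$. In particular $\|v_{j,r}(s)\|_r\lesssim1$.
\item[(ii)] $|\langle v_{j,r}(s),g\rangle_r|\lesssim\|g\|_\infty$.
\item[(iii)] There is a linear map $\Lambda_r$ with $m^{O(1)}$ coordinates such that $\|\Lambda_rg\|_2\lesssim\|g\|_r$ and $\|g\|_\infty\lesssim\|\Lambda_rg\|_\infty+\|g\|_r/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:beta} and convexity, it suffices to prove (i) and (ii) for the functions $\beta_r(\cdot-s-y)$ with $y$ fixed. They have norm $O(1)$, and their supports cover each point $O(1)$ times. Cauchy--Schwarz on each support gives (i), and integration by parts gives (ii).

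For (iii), take as coordinates the values $g(s)$ for $s\in Z_r$, and the numbers $2^{i/4}(g(s+\delta_{r+i})-g(s))$ for $s\in Z_{r+i}$ and $1\le i\le\lceil2\ell\rceil$. The squared values sum to $O(\|g\|_r^2)$. The squared increments on $Z_{r+i}$ sum to at most $\delta_{r+i}\int g'^2\le2^{-i}\|g\|_r^2$. This gives the first bound. Every point of the finest grid is reached from $Z_r$ by at most one increment for each $i$. Between neighboring points of that grid, $g$ varies by at most $\|g\|_r/m$.
\end{proof}

We now set the parameters. Let $K=C_0\kappa$, where $C_0$ is a large absolute constant. The implied constants in Lemmas~\ref{lem:peel} and~\ref{lem:inv} do not depend on $C_0$. Let $Q_r=n\delta_r$, the average number of streams per position, and let $R^*=\lfloor\log n\rfloor$. Let $R$ be the largest $r\ge1$ with $Q_r\ge K^{12}$, or $0$ if there is none. For $1\le r\le R$ put
\[
\gamma_r=\min\{Q_r^{1/12},K\ell\},\qquad \lambda_r=Q_r/\gamma_r^4 .
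\]
Then
\begin{equation}\label{eq:param}
\gamma_r\ge K,\qquad \sum_{r=1}^R\frac1{\gamma_r}\lesssim\frac1K,\qquad Q_r^{2/3}\le\lambda_r\le Q_r,\qquad R^*-R\lesssim\log K .
\end{equation}
For $J\subseteq S$ define
\[
\Gamma_r(J)=\delta_r\sum_{j\in J}\sum_{s\in Z_r}v_{j,r}(s)^{\otimes2}.
\]
Lemma~\ref{lem:norms}(i) gives $\|\Gamma_r(J)\|\lesssim Q_r$. This operator records the directions in which small motions of the streams in $J$ can push the load. The next lemma finds a large set in which the motion of each stream lies mostly along directions that are well represented.

\begin{lemma}\label{lem:peel}
There is $J\subseteq S$ with $|J|\ge n/2$ such that, for all $j\in J$, $1\le r\le R$ and $s\in Z_r$,
\begin{equation}\label{eq:lev}
\big\langle v_{j,r}(s),(\Gamma_r(J)+\lambda_r)^{-1}v_{j,r}(s)\big\rangle_r\le\frac1{\gamma_r^2\lambda_r}.
\end{equation}
\end{lemma}
\begin{proof}
Start with $J=S$. While some $j$ violates \eqref{eq:lev} at some level $r$, delete it and charge the deletion to $r$. The operator $\Gamma_r(J)$ commutes with rotation by $\delta_r$. So the left side of \eqref{eq:lev} does not depend on $s$, and it equals $\tr((\Gamma_r(J)+\lambda_r)^{-1}\Gamma_r(\{j\}))$. By concavity of $\log\det$, the deletion lowers
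\[
\Theta_r=\ln\det(I+\Gamma_r(J)/\lambda_r)
\]
by more than $1/(\gamma_r^2\lambda_r)$. This potential is nonnegative and never increases.

The functions $e^{2\pi ikt}$ are orthogonal in $\cH_r$, with squared norms $O(\delta_r^{-1}(1+|k|\delta_r)^2)$. By \eqref{eq:beta} and the bound on $\hat\beta_r$, the $k$th diagonal entry of $\Gamma_r(S)$ in the normalized basis is $O(Q_r(1+|k|\delta_r)^{-4})$. Hadamard's inequality bounds the initial potential by
\[
\sum_{k\in\mathbb Z}\ln\Big(1+O\big(\gamma_r^4(1+|k|\delta_r)^{-4}\big)\Big)\lesssim\gamma_r/\delta_r .
\]
Level $r$ is therefore charged $O(\gamma_r^3\lambda_r/\delta_r)=O(n/\gamma_r)$ deletions. By \eqref{eq:param} the total is $O(n/K)$, which is at most $n/2$ for large $C_0$.
\end{proof}

\subsection{A coarse-to-fine algorithm}

Fix $J$ as in Lemma~\ref{lem:peel}, and numbers $p\in[1/8,1]$ and $q\in[0,1-p]$. The algorithm works in steps.

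In the {\em initial step}, of level $0$, each stream of $J$ joins a group $\cA$, a group $\cB$, a set $J''$, or none of these. The {\em neutral probabilities} of the four options are $p/2$, $p/2$, $q$ and $1-p-q$. The streams of $J'=\cA\cup\cB$ get the position $s_j^0=0$. The set $J''$ is saved for Section~\ref{sec:all}.

The remaining steps are the {\em moves}
\[
(\cA,1),\ (\cB,1),\ (\cA,2),\ (\cB,2),\ \dots,\ (\cA,R^*),\ (\cB,R^*).
\]
In the move $(X,r)$, of level $r$, each $j\in X$ takes the position $s_j^r=s_j^{r-1}+o$, where $o\in\{-\delta_r,0,\delta_r\}$. The neutral probabilities are $\frac14,\frac12,\frac14$. Option $o$ changes the periodic load by
\[
d_{jo}=u_{j,r}(s_j^{r-1}+o)-u_{j,r-1}(s_j^{r-1}),
\]
whose neutral mean is zero by \eqref{eq:refine}. The {\em error} of the move is $\sum_j(d_{j,o(j)}-\bar d_j)$, where $\bar d_j$ is the mean under the probabilities actually used. The final displacement is $s_j=s_j^{R^*}$, taken in $[0,1)$.

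We also follow the load on the line. At level $r$, stream $j\in J'$ contributes
\begin{equation}\label{eq:open}
\int_0^1f_j(t-\sigma)\,\varphi_r(\sigma-s_j^r)\,d\sigma
\end{equation}
to it. This is a function of $t\in\mathbb R$ of variation at most $1$.

Two more quantities must be kept under control:
\begin{align*}
G_{X,b}&=\sum_{j\in X}\big(v_{j,b}(s_j^{b-1}-\delta_b)^{\otimes2}+v_{j,b}(s_j^{b-1})^{\otimes2}\big) &&(X\in\{\cA,\cB\},\ 1\le b\le R),\\
N_{b,I}&=\sum_{j\in J'}\nu_j(I-s_j^b) &&(0\le b\le R^*).
\end{align*}
Here $I$ ranges over the arcs $[s,s+\delta_b)$ with $s\in Z_b$, and $\nu_j$ is the image of $|df_j|$ on the circle plus a unit mass at $0$. The first quantity measures the correcting power of the move $(X,b)$. The second measures how crowded the jumps are. Their {\em forecasts} $\hat G_{X,b}$ and $\hat N_{b,I}$ are their expected values if all remaining choices were made independently with neutral probabilities. Neutral moves make $s_j^b$ uniform on $Z_b$. So before the initial step,
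\[
\hat G_{X,b}=p\,\Gamma_b(J),\qquad \hat N_{b,I}\le2Q_b .
\]
Let $G_{X,b}^{jo}$ and $N_{b,I}^{jo}$ be the contributions of stream $j$ to the forecasts if it takes option $o$ in the current step.

Call a move $\tau=(X,r)$ {\em active} if $r\le R$, and for such a move put
\[
\Pi_\tau=\lambda_r(G_{X,r}+\lambda_r)^{-1}.
\]
Since the groups alternate, $\Pi_\tau$ is already known before the move preceding $\tau$ is made. This is the reason for having two groups. A step of level $r$ goes as follows.

\begin{enumerate}
\item Suppose the step is an active move $\tau=(X,r)$ other than $(\cA,1)$, and let $e$ be the error of the preceding move. For $j\in X$ put
\[
x_j=-\langle v_{j,r}(s_j^{r-1}-\delta_r),\Pi_\tau e\rangle_r/\lambda_r,\qquad
y_j=-\langle v_{j,r}(s_j^{r-1}),\Pi_\tau e\rangle_r/\lambda_r ,
\]
and use the probabilities $\frac14+x_j$, $\frac12-x_j+y_j$, $\frac14-y_j$. In all other steps use the neutral probabilities.
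\item Let $M_{jo}$ be block diagonal, with blocks $2^{(b-r)/4}Q_b^{-1/2}G_{X,b}^{jo}$ for both groups $X$ and all $r<b\le R$. Steps of level $r\ge R$ thus have no matrices.
\item Let $a_{jo}$ be the concatenation of the following data, with functions encoded by Lemma~\ref{lem:embed}:
\begin{enumerate}
\item the numbers $2^{(b-r)/4}N_{b,I}^{jo}$ for all $r\le b\le R^*$ and all $I$;
\item in a move followed by an active move $\tau'$ of level $r'$, the vector $\gamma_{r'}\Lambda_{r'}\Pi_{\tau'}d_{jo}$, and in any other move, the vector $\Lambda_rd_{jo}$;
\item the contribution \eqref{eq:open} under option $o$, which is zero if $j\notin J'$;
\item in the initial step, the contributions of $j$ to $\vol(J')$, $\vol(J'')$ and $\sum_{i\in J''}f_i$.
\end{enumerate}
\item Choose the options by Lemma~\ref{lem:select}.
\end{enumerate}

The probabilities in item 1 are designed so that
\begin{equation}\label{eq:cancel}
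\sum_j\bar d_j=\sum_j\big(x_jv_{j,r}(s_j^{r-1}-\delta_r)+y_jv_{j,r}(s_j^{r-1})\big)
=-G_{X,r}(G_{X,r}+\lambda_r)^{-1}e=\Pi_\tau e-e .
\end{equation}
The move therefore replaces the previous error $e$ by $\Pi_\tau e$, which we now show to be much smaller.

\begin{lemma}\label{lem:inv}
If $C_0$ is large enough, then in every step the hypotheses of Lemma~\ref{lem:select} hold up to a constant factor, and:
\begin{enumerate}
\item[(i)] $|x_j|,|y_j|\le1/\lambda_r$;
\item[(ii)] $\|\hat G_{X,b}-p\,\Gamma_b(J)\|\le\lambda_b/2$ and $\hat N_{b,I}\lesssim Q_b$;
\item[(iii)] the error $e$ of a move satisfies $\|\Pi_{\tau'}e\|_\infty\lesssim\kappa/\gamma_{r'}$ if an active move $\tau'$ of level $r'$ follows, and $\|e\|_\infty\lesssim1$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the steps. Consider a step of level $r$. Lemma~\ref{lem:norms}(ii), together with (iii) for the preceding move, gives $|x_j|,|y_j|\lesssim\kappa/(K\lambda_r)$. This proves (i). Each probability is then within a factor $1\pm4/\lambda_r$ of its neutral value, and in particular it is positive.

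{\em The forecast data.} A neutral move at least halves the largest probability of any single position. So, given $s_j^r$, the position $s_j^b$ takes no value with probability above $2^{r-b}$. The numbers $N^{jo}_{b,I}$ are therefore $O(2^{r-b})$, and they sum over $I$ to at most $2$. Their squares sum to $O(2^{r-b})$, so the data 3(a) have norm $O(1)$.

By the same remark and Lemma~\ref{lem:norms}(i), the positive semidefinite operator $G_{X,b}^{jo}$ has norm $O(2^{r-b})$ and trace $O(1)$. Hence $\tr M_{jo}^2\lesssim1$. Every option with a nonzero contribution has neutral probability at least $1/16$, so
\[
\sum_{j,o}(G^{jo}_{X,b})^2\preceq O(2^{r-b})\sum_{j,o}G^{jo}_{X,b}\preceq O(2^{r-b})\,\hat G_{X,b}.
\]
Before the step, $\|\hat G_{X,b}\|\lesssim Q_b$ by (ii). Thus $\|\sum M_{jo}^2\|\lesssim1$.

{\em The error data.} Suppose the step is a move followed by an active move $\tau'=(X',r')$. The operator $G_{X',r'}$ is already determined, so it equals its forecast. By (ii),
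\[
G_{X',r'}+\lambda_{r'}\succeq(\Gamma_{r'}(J)+\lambda_{r'})/8 .
\]
For $v=v_{j,r'}(s)$ with $j\in J$, inequality \eqref{eq:lev} now gives
\[
\|\Pi_{\tau'}v\|_{r'}^2\le\lambda_{r'}\big\langle v,(G_{X',r'}+\lambda_{r'})^{-1}v\big\rangle_{r'}\le8/\gamma_{r'}^2 .
\]
We have $r'\in\{r,r+1\}$. By \eqref{eq:refine}, $d_{jo}$ is a combination of $O(1)$ consecutive functions $u_{j,r'}(s)$, with bounded coefficients that sum to zero. It is therefore a bounded combination of $O(1)$ vectors $v_{j,r'}(s)$, and $\|\Pi_{\tau'}d_{jo}\|_{r'}\lesssim1/\gamma_{r'}$. In the same way $\|d_{jo}\|_r\lesssim1$ in every move. So the data 3(b) have norm $O(1)$, as do 3(c) and 3(d).

Lemma~\ref{lem:select} thus applies, and (iii) follows from Lemma~\ref{lem:norms}(iii). For its second case, note that a move not followed by an active one has level at least $R$ and hence no matrices.

{\em The new forecasts.} A step of level $r<b$ changes $\hat G_{X,b}$ in two ways. The departure from neutral probabilities contributes an operator lying between $\pm(4/\lambda_r)\hat G_{X,b}$, which has norm $O(Q_bQ_r^{-2/3})$. The rounding contributes $O(\kappa2^{(r-b)/4}Q_b^{1/2})$. Steps of level $r\ge b$ change nothing. The total over all steps so far is $O(\kappa Q_b^{1/2})$. Since $Q_b^{1/6}\ge K^2$, this is at most $Q_b^{2/3}/2\le\lambda_b/2$.

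For $\hat N_{b,I}$, the departures from neutral probabilities cost a total factor of at most $\prod_r(1+4/\lambda_r)^2=O(1)$. The rounding at level $r\le b$ adds $O(\kappa2^{(r-b)/4})$ if $r<R$, and $O(2^{(r-b)/4})$ otherwise. Terms of the first kind occur only if $R\ge1$, and they sum to $O(\kappa(Q_b/Q_R)^{1/4})=O(Q_b)$. The others sum to $O(1)$. As $Q_b\ge1$, this proves (ii).
\end{proof}

We state the outcome in the original unit of time.

\begin{theorem}\label{thm:half}
There is $\Delta=O(\log(2\kappa))$ with the following property. Let $S$ be a set of at most $m$ streams of length and variation at most $1$, and let $P\ge\ell$. There is $J\subseteq S$ with $|J|\ge|S|/2$ such that, for all $p\in[1/8,1]$ and $q\in[0,1-p]$, there are disjoint $J',J''\subseteq J$ and displacements in $[0,P)$ for $J'$ satisfying:
\begin{enumerate}
\item[(a)] the $P$-periodic load of $J'$ is uniformly within $\Delta$ of $p\vol(J)/P$;
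\item[(b)] the load of $J'$ is uniformly within $O(\ell^7)$ of $\frac pP\big(\sum_{j\in J}f_j\big)*1_{[0,P]}$;
\item[(c)] $\sum_{j\in J''}f_j$ is uniformly within $O(\ell^2)$ of $q\sum_{j\in J}f_j$;
\item[(d)] $\vol(J')=p\vol(J)+O(\ell)$ and $\vol(J'')=q\vol(J)+O(\ell)$, and $J'=J$ if $p=1$.
\end{enumerate}
For $\kappa=\sqrt\ell$, all of these can be found in expected polynomial time.
\end{theorem}
\begin{proof}
Parts (c) and (d) come from the data 3(d); the errors in the volumes are in fact $O(\kappa)$. After the initial step, the periodic load is the constant $\vol(J')/P=p\vol(J)/P+O(1)$. By \eqref{eq:cancel}, the moves add $\Pi_{\tau'}e$ for each error $e$ followed by an active move $\tau'$, and $e$ itself for every other error. By Lemma~\ref{lem:inv}(iii) and \eqref{eq:param}, the total is uniformly
\[
O\Big(\sum_{r\le R}\frac\kappa{\gamma_r}+R^*-R+1\Big)=O(\log K).
\]

For (b), work in rescaled time and let $\{\sigma\}\in[0,1)$ be the fractional part of $\sigma$. On an arc $I$, the function $\sigma\mapsto f_j(t-\{\sigma\})$ oscillates by at most
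\begin{equation}\label{eq:osc}
\nu_j(t-I)+\nu_j(-I).
\end{equation}
The second term covers the case $0\in I$. In a move of level $r$, the numbers $x_j,y_j$ change the expected density of stream $j$ by a function of integral zero and $L^1$ norm $O(1/\lambda_r)$. That function is supported within $3\delta_r$ of every possible $s_j^r$. Summing \eqref{eq:osc} over $j$ and using $\hat N_{r,I}\lesssim Q_r$, we find that the expected load on the line changes by
\[
O(Q_r/\lambda_r)=O(\gamma_r^4)=O(\ell^6).
\]
By 3(c), the rounding in each step adds $O(\ell^2)$. There are $O(\ell)$ steps, and the expectation before the initial step is the function named in (b).

Finally, we replace each density of level $R^*$ by the single point $s_j$. By \eqref{eq:osc}, which also bounds the oscillation of the periodized stream, this changes either load by $O(\max_IN_{R^*,I})=O(Q_{R^*})=O(1)$.

All functions that occur are piecewise quadratic with polynomially many pieces, and all matrices have polynomial size. This gives the running time.
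\end{proof}

\section{Scheduling all the streams}
\label{sec:all}

We now apply Theorem~\ref{thm:half} repeatedly and transmit the resulting batches one after another. A batch has a ramp at each end, and the ramps of different batches need not fit together. On a wide channel we cannot afford to leave them unfilled.

\subsection{Dividing the streams into blocks}

In this subsection all volumes lie in $[1/(4m),1]$, and $w\ge w_0$ for a large absolute constant $w_0$. A {\em block} of rate $w$ is a set of streams divided into a {\em core} and a {\em reserve}. It comes with a length $P\ge\ell$ and a {\em shape} $F$, which is a probability density on $[0,1]$, such that:
\begin{itemize}
\item the core has volume $wP+O(\ell)$, and it has displacements in $[0,P)$ whose load is at most $w+\Delta$ and is uniformly within $O(\ell^7)$ of $wF*1_{[0,P]}$;
\item the reserve has volume $2w+O(\ell)$, and its undisplaced streams sum to $2wF+O(\ell^2)$, uniformly.
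\end{itemize}

\begin{lemma}\label{lem:blocks}
Any set of at most $m$ streams can be divided into $O(\ell^2)$ blocks of rate $w$ and a remainder of volume $O(w\ell^2)$. If there is at least one block, the remainder has volume at least $2w$.
\end{lemma}
\begin{proof}
Form $O(\ell)$ classes, in each of which volumes differ by a factor of at most two. Suppose the unused part $S$ of a class has volume at least $4w(\ell+2)$. Define $P$ by $w(P+2)=\vol(S)/4$, and take $J$ from Theorem~\ref{thm:half}. Then $\vol(S)/4\le\vol(J)\le\vol(S)$. So
\[
p=wP/\vol(J),\qquad q=2w/\vol(J)
\]
satisfy $p\ge1/8$ and $p+q\le1$. The sets $J'$ and $J''$ are the core and reserve of a block of shape $\sum_{j\in J}f_j/\vol(J)$. For large $w_0$, this block takes between $1/8$ and $1/2$ of $\vol(S)$. Since $\vol(S)\le m$, each class yields $O(\ell)$ blocks. The bounds on the remainder follow.
\end{proof}

For small rates we can simply leave the ramps unfilled.

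\begin{lemma}\label{lem:gaps}
Any set $S$ of at most $m$ streams can be transmitted, with load at most $w+\Delta$, entirely within an interval of length $\vol(S)/w+O(\ell^3+\ell^4/w)$.
\end{lemma}
\begin{proof}
Give each core from Lemma~\ref{lem:blocks} its own interval of length $P+1$. This takes time at most $(\vol(S)+O(\ell^3))/w$. The reserves and the remainder have total volume $U=O(w\ell^2+\ell^3)$. Theorem~\ref{thm:half} with $p=1$ and $P=\max\{\ell,U/w\}$ transmits at least half of these streams in time $P+1$. At most $\ell+1$ such rounds are needed.
\end{proof}

\subsection{Blocks can be joined without loss}

The idea is to taper each batch according to the shape of its neighbor. Both ramps at a joint are then governed by the convolution of the same two shapes, and so they are complementary.

\begin{lemma}\label{lem:splice}
For $i\in\mathbb Z$, let $F_i$ be a probability density on $[-1,1]$ with mean zero and distribution function $\Phi_i$. Let $t_{i+1}\ge t_i+2$, and put
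\[
\rho_i(s)=\Phi_{i-1}(s-t_i)-\Phi_{i+1}(s-t_{i+1}).
\]
Then $\rho_i\ge0$, it equals $1$ on $[t_i+1,t_{i+1}-1]$, and it vanishes outside $[t_i-1,t_{i+1}+1]$. Moreover,
\[
\int\rho_i=t_{i+1}-t_i\qquad\mbox{and}\qquad\sum_iF_i*\rho_i=1 .
\]
\end{lemma}
\begin{proof}
The first three claims follow from the supports, and the integral follows from the zero means. Let $\Psi_i$ be the distribution function of $F_{i-1}*F_i$. Then $(F_i*\rho_i)(t)=\Psi_i(t-t_i)-\Psi_{i+1}(t-t_{i+1})$, and the sum telescopes.
\end{proof}

Rounding still leaves an error $O(\ell^7)$ near each joint. To make room for it, we hold back a thin layer of traffic and transmit that layer only between the joints.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds. Consider $m\ge4$ streams of length at most $L$ and variation at most $V$, and a period $T\ge cL\log^{12}m$. Let $\mu$ be their total volume divided by $T$. Then there are displacements in $[0,T)$ whose $T$-periodic load never exceeds
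\[
\mu+cV .
\]
Displacements whose $T$-periodic load never exceeds $\mu+cV\log\log m$ can be found by a randomized algorithm in expected polynomial time.
\end{theorem}
\begin{proof}
Scale so that $L=1$ and $V=1/2$, and raise every stream by $1/(4m)$ on $[0,1)$. Variations are now at most $1$, volumes lie in $[1/(4m),1]$, and $\mu$ has grown by less than $1$. It suffices to reach the load $\mu+O(\Delta+1)$, since the two values of $\kappa$ then give the two statements. Let $H=C_1\ell^7$, with $C_1$ a large constant. The constant $c$ is chosen last.

If $\mu\le2H$, apply Lemma~\ref{lem:gaps} with $w=\mu+w_0$. The time needed is $T-w_0T/w+O(\ell^{10}/w)\le T$, and we are done.

Now let $\mu>2H$. Choose a {\em top layer} of streams with volume in $[HT-1,HT]$, and put $w=\mu-H+1$. The other streams form the {\em bottom layer}, of volume $(w-1)T+O(1)$.

{\em The bottom layer.} By Lemma~\ref{lem:blocks}, divide it into blocks $1,\dots,k-1$ of rate $w$ and lengths $P_i$, and a remainder, numbered $k$. Call these the {\em pieces}. We have $k=O(\ell^2)$, and the volume $U$ of the remainder satisfies $2w\le U\lesssim w\ell^2$. Put $Y=T-\sum_{i<k}(P_i+2)$. Counting volume gives
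\[
wY=U+T+O(\ell^3),\qquad\mbox{so}\qquad 2\le U/w\le Y\le 2T/H+O(\ell^2).
\]
Cut $[0,T]$ into consecutive intervals $[t_i,t_{i+1}]$, of length $P_i+2$ for $i<k$ and $Y$ for $i=k$. The shape of the remainder is the sum of its streams divided by $U$. Translate all streams of each piece by a common amount, so that its shape $F_i$ has mean zero. The streams then lie in $[-1,1]$. Repeat the pieces with period $T$, and take $\rho_i$ from Lemma~\ref{lem:splice}.

For $i<k$, place the core so that its displacements lie in $[t_i+1,t_{i+1}-1)$. Place the reserve by Lemma~\ref{lem:rough}, using the probability density
\[
\tfrac12\big(\rho_i-1_{[t_i+1,t_{i+1}-1]}\big).
\]
The load of the block is then $wF_i*\rho_i+O(\ell^7)$. Place the remainder by Lemma~\ref{lem:rough} with the density $\rho_k/Y$. Since $U\le wY$, its load is at most $wF_k*\rho_k+O(\ell^2)$.

Piece $i$ is silent outside $[t_i-2,t_{i+1}+2]$, so only $O(1)$ pieces transmit at any time. By Lemma~\ref{lem:splice}, the bottom layer has load at most $w+O(\ell^7)$. For large $C_1$ this is at most $w+H=\mu+1$. On the intervals $(t_i+2,t_{i+1}-2)$ with $i<k$, only the core of block $i$ transmits, and the load is at most $w+\Delta$.

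{\em The top layer.} These $k-1$ intervals have total length at least $T-Y-4k$. By Lemma~\ref{lem:gaps} with rate $H+4$, an interval of length $z$ can hold any set of volume at most $(H+4)(z-O(\ell^3))$. Fill the intervals greedily, which wastes volume at most $1$ in each. They hold at least
\[
(H+4)\big(T-2T/H-O(\ell^5)\big)\ge HT+T-O(\ell^{12})\ge HT ,
\]
so the whole top layer fits. Where it transmits, the total load is at most
\[
(w+\Delta)+(H+4+\Delta)=\mu+2\Delta+5 .
\]
Reducing all displacements modulo $T$ completes the proof.
\end{proof}

The term $cV$ is optimal up to the constant. With streams of constant rate $V/2$, the peak is always a multiple of $V/2$, while the mean can lie halfway between two multiples.

\subsection{Call admission needs little extra bandwidth}

In both corollaries, $c$ is a sufficiently large absolute constant, and all streams have length at most $L$ and variation at most $V$. With $cV\log\log m$ in place of $cV$, the schedules can be computed in expected polynomial time.

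\begin{corollary}
Suppose $m\ge4$ streams can be scheduled on bandwidth $B$ with displacements in $[0,\mathrm{OPT}]$. Then they can be scheduled on bandwidth $B+cV$ with displacements at most $\max\{\mathrm{OPT}+L,\ cL\log^{12}m\}$.
\end{corollary}
\begin{proof}
The total volume is at most $B(\mathrm{OPT}+L)$. Apply Theorem~\ref{thm:main} with $T$ equal to the stated maximum.
\end{proof}

\begin{corollary}
Divide time into frames of length $T\ge cL\log^{12}m$, where $m\ge4$. Suppose that at most $m$ requests arrive in each frame, with total volume at most $BT$, and that $m,B,L,V$ are known. Then there is an online policy that starts every request within $4T$ of its arrival and never uses more than $B+cV$ bandwidth.
\end{corollary}
\begin{proof}
A stream has volume at most $VL/2$, so we may assume $BT\le mVL/2$. Pad each frame with constant-rate dummy streams, possibly of rate zero, until it has exactly $2m$ streams and volume $BT$. All frames then fall into the same case of the proof of Theorem~\ref{thm:main}, with the same $w$.

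In the first case, each frame is transmitted within its own interval of length $T$. In the second case, list the pieces of successive frames one after another, in place of the periodic repetition. Give the very first piece a silent predecessor of arbitrary shape. The load bounds are unchanged.

The density $\rho_i$ depends only on the neighboring pieces. So the schedule of a frame is known when the next frame ends. Its starting times lie within $2L$ of its interval, and we let that interval begin $2L$ after the next frame ends. No request waits more than $3T+4L\le4T$.
\end{proof}

\subsection{Short periods admit no constant bound}

We now show that Theorem~\ref{thm:main} fails for $T=L$. The streams will be sawtooth functions with their low frequencies removed. Many copies of one such function must ripple on a large part of the circle, and they cannot cancel a coarser ripple.

Let $\cK_N$ be the Fej\'er kernel, with $\hat\cK_N(k)=(1-|k|/N)_+$ and $0\le\cK_N\le N$. Put
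\[
\psi(t)=\tfrac12-\{t\},\qquad g_N=\psi-(2\cK_{2N}-\cK_N)*\psi .
\]
Then $\hat g_N(k)=0$ for $|k|\le N$, $|g_N|\le2$, and $g_N$ has variation at most $8$ on the circle. It has one jump, and away from the jump its slope is at most $5N$ in absolute value.

We use Nazarov's form of Tur\'an's lemma \cite{Naz}. If $h$ is a trigonometric polynomial with at most $M$ terms and $E$ is a subset of the circle of positive measure, then $\sum_k|\hat h(k)|\le(C/|E|)^{M}\sup_E|h|$, for an absolute constant $C$.

\begin{lemma}\label{lem:ripple}
Let $N\ge2$ and $n\ge(C_2N)^{5N}$, where $C_2$ is a large constant. If $D$ is a sum of $n$ rotations of $g_N$, and $\cK$ is any rotation of $\cK_N$, then $\int\cK D_+\ge1/(8\pi)$.
\end{lemma}
\begin{proof}
There is a function $h$, equal to $nt$ plus a real trigonometric polynomial of degree less than $2N$, such that $D+h$ is integer-valued. The polynomial $h'$ has mean $n$ and fewer than $4N$ terms. Put $\theta=n(4CN)^{-4N}$. By Nazarov's inequality, the set $E=\{|h'|\le\theta\}$ has measure at most $1/(4N)$, so $\int_E\cK\le1/4$.

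The complement of $E$ in $[0,1)$ splits into $O(N)$ intervals on which $h'$ and $\cK$ are monotone. On each of them, integration by parts gives $|\int\cK e^{-2\pi ih}|\lesssim N/\theta$. For large $C_2$ these terms sum to at most $1/4$. Hence $|\int\cK e^{2\pi iD}|\le1/2$, and
\[
2\pi\int\cK|D|\ge\int\cK\,|1-e^{2\pi iD}|\ge\tfrac12 .
\]
The spectra of $\cK$ and $D$ are disjoint, so $\int\cK D=0$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $L,V>0$ and all sufficiently large $m$, there are $m$ streams of length at most $L$ and variation at most $V$ whose $L$-periodic load has peak at least $\mu+\Omega(V\log^*m)$ under every choice of displacements.
\end{theorem}
\begin{proof}
For each $i\ge0$ we construct a family of at most $m_i$ functions $g_N$, all with $N\le m_i$, with the following property. Under any rotations, their sum is at least $i/100$ on some arc of length $m_i^{-4}$. For $i=0$, take the empty family and $m_0=2$.

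Given the $i$th family, let $N=C_3m_i^5$, for a large integer constant $C_3$. Add $n=\lceil(C_2N)^{5N}\rceil$ copies of $g_N$, and put $m_{i+1}=m_i+n$. Fix any rotations. Let $W$ be the sum of the old functions, $D$ the sum of the new ones, and $a=i/100$. Center $\cK$ on an arc of length $m_i^{-4}$ where $W\ge a$. The mass of $\cK$ outside that arc is $O(m_i^4/N)$, and $a-W\le4m_i$. So $\int\cK(a-W)_+\le0.005$ for large $C_3$. By Lemma~\ref{lem:ripple},
\[
\int\cK(W+D-a)_+\ge\int\cK D_+-\int\cK(a-W)_+>0.03 .
\]
Since $\cK\le m_{i+1}$ and $W+D\le2m_{i+1}$, the set where $W+D\ge a+0.02$ has measure $\Omega(m_{i+1}^{-2})$. The sum has at most $m_{i+1}$ jumps, so this set meets an arc of continuity of length $\Omega(m_{i+1}^{-3})$. On that arc the slope is at most $5m_{i+1}^2$ in absolute value. Hence $W+D\ge a+0.01$ on an arc of length $m_{i+1}^{-4}$, which completes the induction.

We have $m_{i+1}\le\exp(m_i^{O(1)})$, so $m_i\le m$ for some $i=\Omega(\log^*m)$. Turn each function $g_N$ of that family into a stream by sampling $g_N+2$ on a fine partition of $[0,1)$, with uniform error at most $1/m$. These streams have variation at most $16$. Each $g_N$ has mean zero, so the peak of their periodic load exceeds its mean by at least $i/100-2$. Add zero streams and rescale.
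\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that starting times alone bring the peak of any mix of $m$ stored streams to within $O(V)$ of its mean, provided that displacements up to $cL\log^{12}m$ are allowed. With such delays, rigid streams can be admitted on the basis of their total volume. The price is a constant times the variation of one stream, on a channel of any size.

Several questions remain open. Our polynomial-time algorithm loses a factor $\log\log m$; an efficient version of Lemma~\ref{lem:select} with $\kappa=1$ would remove it. We have not optimized the exponent $12$, and we do not know the smallest ratio $T/L$ that permits an excess $O(V)$. For $T=L$, the worst-case excess lies between $\Omega(V\log^*m)$ and $V$ times a power of $\log m$. Finally, Theorem~\ref{thm:main} bounds only the peak, and its schedules may dip below the mean near the joints. It would be interesting to obtain a two-sided bound for all the streams, as Theorem~\ref{thm:half} does for half of them.

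\appendix
\section*{APPENDIX}

\subsection*{The rounding lemmas}

We use the following results.

\begin{enumerate}
\item[(R1)] Let $A_i$ be real symmetric matrices with $\tr A_i^2\le1$ and $\|\sum_i(A_i-\diag A_i)^2\|\le1$. Then there are signs $\varepsilon_i$ with $\|\sum\varepsilon_iA_i\|=O(1)$ \cite[Theorem 1.1 and (1.3)]{AS}.
\item[(R2)] For vectors with $\|a_i\|_2\le1$, signs with $\|\sum\varepsilon_ia_i\|_\infty=O(1)$ can be found in polynomial time with real arithmetic \cite[Theorem 1.1]{GFL2}.
\item[(R3)] For vectors with $\|a_i\|_2\le1$, one can sample signs in polynomial time so that $\sum\varepsilon_ia_i$ is $O(1)$-subgaussian \cite{BDGL}. Any seminorm of such a vector has expectation at most a constant times that of a standard Gaussian vector \cite{Tal}.
\item[(R4)] For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $\xi_i$, we have $\mathbb E\|\sum\xi_iM_i\|\lesssim(\log(2d)\,\|\sum M_i^2\|)^{1/2}$ \cite{Tropp}.
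\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
First consider pairs $(a_i,M_i)$ with $\|a_i\|_2\le1$, $\tr M_i^2\le1$ and $\|\sum M_i^2\|\le1$. We want signs for which $\|\sum\varepsilon_ia_i\|_\infty$ and $\|\sum\varepsilon_iM_i\|$ are both $O(\kappa)$.

For $\kappa=1$, let $A_i$ be the direct sum of $M_i$ and the diagonal matrix with diagonal $a_i$. Since
\[
(M_i-\diag M_i)^2\preceq2M_i^2+2\diag(M_i^2),
\]
(R1) applies to the matrices $A_i/2$. For $\kappa=\sqrt\ell$, append the $i$th standard basis vector to $a_i$ and use (R3) and (R4). Both norms have expectation $O(\sqrt\ell)$, so we repeat until both are that small. Without matrices, use (R2).

The hypotheses pass to subfamilies, so we can round coefficients $z_i\in[0,1]$ to $\{0,1\}$ as in \cite{LSV}. Truncate them to $O(\ell)$ binary digits, with total error $O(1)$. If the last digit has value $2^{-h}$, sign the items for which that digit is $1$, and add $\varepsilon_i2^{-h}$ to their coefficients. This clears the digit, with error $O(\kappa2^{-h})$. Clearing all digits costs $O(\kappa)$.

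Now discard the options of probability zero. For each item with more than one option, let $z_j$ be the probability of its first option. Let its data be those of the first option minus the conditional mean of the others. The square is operator convex, so these differences satisfy the hypotheses up to a constant factor. Rounding $z_j$ decides whether the item takes its first option. The other items continue with their conditional distributions. Three rounds settle every item, and their errors add up to $O(\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Choose $m^{O(1)}$ points, the first lying to the left of all supports, so that the measure $\sum_i|dg_i|$ gives mass at most $1$ to each open interval of their complement. For each dyadic range of indices, record the increment of $g_i$ between the two end points of the range. There are $O(\ell)$ sizes of ranges, and for each size the absolute increments sum to at most $1$. Dividing by a suitable multiple of $\sqrt\ell$ gives a vector $a_i$ of norm at most $1$. The value of $\sum c_ig_i$ at a chosen point is a sum of $O(\ell)$ dyadic increments. From that point up to the next one, it changes by at most $1$.
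\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $h=\lceil\ell\rceil$, and replace each density by $2^h$ equally likely quantiles. Its distribution function changes by at most $2^{-h}$. Since the stream has variation at most $1$, so does its expected load. Now suppose each stream has $2^i$ equally likely displacements. Pair them, regard each pair as an item, and keep one member of each pair by Lemmas~\ref{lem:select} and~\ref{lem:embed}. This changes the expected load by $O(2^{-i}\ell^2)$. Summing over $i=h,\dots,1$ proves the lemma.
\end{proof}

\end{document}
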